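# The Number of Roundings Needed for Integer Max-Linear Optimization in a Generic Case

Claude

*Autonomous unpublished manuscript*

**Abstract** Butkovič and MacCaig solved integer max-linear optimization problems with $m$ equations and $n$ unknowns in strongly polynomial time under a generic condition, Property OneFP. Their method uses $\mathcal O(mn)$ roundings. We show that, under the same condition, a randomized strongly polynomial method needs at most $n(\ln m+3)$ roundings in expectation. We also prove that $\Omega(n\log\min(m,n))$ roundings are necessary, even for deciding feasibility with bounded error. The lower bound applies to algorithms that access the data through arithmetic, comparisons and rounding, and whose number of operations is bounded by an arbitrary function of $m$ and $n$. The two bounds have the same order when $m$ is polynomially bounded in $n$.

**Keywords** Max-linear optimization problem · Integer solution · Floor function · Computation tree · Lower bound

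**Mathematics Subject Classification** 15A80 · 68Q17 · 90C10

## 1 Introduction

Max-algebra is linear algebra with the operations $\max$ and $+$. Its two-sided systems describe the synchronization of machines [3], and discrete starting times lead to the search for integer solutions of systems with real coefficients.

Butkovič and MacCaig [1, 2] observed that the two sides of an equation can agree at an integer vector only through two coefficients with equal fractional parts. Their Property OneFP asks for exactly one such pair in each equation. Under this property they solved the integer max-linear optimization problem in $\mathcal O((m+n)^3)$ operations [1].

Some of these operations are roundings. The pairs are identified by their fractional parts, and all entries in the columns containing them are rounded, which takes of the order of $mn$ roundings. Rounding is absent from the usual list of operations of a strongly polynomial algorithm [4], and in combination with multiplication it is very powerful [5]. We therefore ask how far its use can be reduced.

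We obtain the following answers for problems with Property OneFP, in the model defined in Sect. 2.

- An expected number of $n(\ln m+3)$ roundings suffices, within the time bound of [1] (Theorem 4.2).
- An expected number of $\Omega(n\log\min(m,n))$ roundings is necessary, even if all other operations are free (Theorem 5.1).
- If the positions of the pairs are supplied and $m>n$, then the optimal number of roundings for a deterministic algorithm is exactly $n$ (Theorems 4.1 and 5.2).

Testing whether Property OneFP holds requires $\Omega(mn)$ roundings (Theorem 5.3). So solving a generic problem takes far fewer roundings than recognizing one.

Lower bounds for computations with rounding were proved in [6–8]. They concern computability or the total number of operations, whereas we count the roundings alone. For the present problem we know of no earlier upper bound better than $\mathcal O(mn)$, and no lower bound beyond the elementary fact that some rounding is needed. Two-sided systems without integrality constraints are equivalent to mean payoff games, for which strongly polynomial algorithms have recently been given; see [9] and the work of OpenAI cited there. Such algorithms cannot affect our lower bound, since in our model solving a system over the reals costs nothing.

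The main tool is Lemma 5.2. On suitable random inputs, it replaces the rounding of arbitrary nonlinear expressions by questions about single entries. Its elimination of one coordinate at a time resembles the simulation of parity decision trees in [10]. The hard instances are modelled on min-wise hashing [11]. The upper bound uses backwards analysis [12] and a proximity argument of the kind found in [13].

## 2 Defining the Problem

We write $a\oplus b=\max(a,b)$ and $a\otimes b=a+b$, and extend these operations to matrices as usual. All other arithmetic is conventional. The fractional part of $a$ is $fr(a)=a-\lfloor a\rfloor$.

For $A,B\in\mathbb R^{m\times n}$, $c,d\in\mathbb R^m$ and $f\in\mathbb R^n$, the *integer max-linear optimization problem* (IMLOP) is
$$f^T\otimes x\to\min\text{ or }\max\quad\text{s.t.}\quad A\otimes x\oplus c=B\otimes x\oplus d,\quad x\in\mathbb Z^n .$$
To solve it means to find an optimal solution, or to report infeasibility or unboundedness. Put $a_{i0}=c_i$, $b_{i0}=d_i$, $x_0=0$ and $V=\{0,\dots,n\}$. Row $i$ then reads
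$$\max_{j\in V}(a_{ij}+x_j)=\max_{j\in V}(b_{ij}+x_j).\tag{2.1}$$

**Definition 2.1** A *pair* of row $i$ is an element $(r,t)\in V^2$ with $a_{ir}-b_{it}\in\mathbb Z$. An input has *Property OneFP* if each row has exactly one pair. It is *normalized* if, in addition, the two entries of each pair are integers.

Definition 3.1 of [1] is the normalized form. Our upper bounds do not need normalization, and our lower bounds for feasibility hold with it. Unless stated otherwise, the positions of the pairs are not part of the input.

We use algebraic computation trees [14] extended by rounding.

**Definition 2.2** A *tree* is a finite rooted tree with answers at its leaves and with inner nodes of three kinds.

(i) An *arithmetic node* applies $+,-,\times$ or $/$ to inputs, real constants or earlier values. We set $a/0=0$.

(ii) A *test node* branches on the sign of an input or an earlier value.

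(iii) A *rounding node* applies $\lfloor\cdot\rfloor$ to an input or an earlier value.

A *method* for inputs of size $(m,n)$ is a probability distribution on finitely many trees.

There is no bound on the depth of the trees. Thus every algorithm built from these operations and finite random choices gives a method, provided its number of steps is bounded in terms of $m$ and $n$. Some such bound is needed, since otherwise rounding can be replaced by a search. Rational inputs are treated as numbers, without access to their numerators and denominators.

## 3 Preliminary Results

We represent a constraint $x_v-x_u\le w$ by an arc $u\to v$ of length $w$. The shortest path distance is denoted by $\operatorname{dist}(u,v)$, and is $+\infty$ if there is no path. The following facts are standard and hold over any ordered abelian group.

**Proposition 3.1** *A system of difference constraints is solvable if and only if it has no negative cycle. In that case:*

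*(i) every solution satisfies $x_v-x_u\le\operatorname{dist}(u,v)$;*

*(ii) the vectors $\operatorname{dist}(u,\cdot)$ and $-\operatorname{dist}(\cdot,u)$ are solutions whenever they are finite;*

*(iii) the vector $\min_u\operatorname{dist}(u,\cdot)$ is the greatest solution with $x\le0$.*

Let $h_{ij}=\max(a_{ij},b_{ij})$. In row $i$, call column $j$ *left* if $h_{ij}=a_{ij}$ and *right* if $h_{ij}=b_{ij}$. It may be both. A row with pair $(r,t)$ is *proper* if $r$ is left and $t$ is right.

To express strict inequalities we use a positive infinitesimal $\iota$. Formally, $w+k\iota$ is the element $(w,k)$ of the lexicographically ordered group $\mathbb R\times\mathbb Z$. The next statement is a form of [1, Proposition 3.4].

**Proposition 3.2** *Let $(r,t)$ be the only pair of row $i$. An integer vector satisfies (2.1) if and only if the row is proper and*
$$x_t-x_r=h_{ir}-h_{it},\qquad x_j-x_r\le h_{ir}-h_{ij}-\iota\quad(j\ne r,t).\tag{3.1}$$
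*The same holds with $\iota$ omitted.*

*Proof* At an integer solution, any two columns attaining the left and the right maximum form a pair. So these maxima are attained only at $r$ and $t$, respectively. This gives properness and (3.1). Conversely, in a proper row, (3.1) makes both sides equal to $h_{ir}+x_r$, with or without $\iota$. □

We also need some real algebraic geometry. A semialgebraic set has *complexity* at most $C$ if it is described by sign conditions on at most $C$ polynomials of degree at most $C$ in at most $C$ variables. The coefficients are unrestricted. The complexity of a map is that of its graph.

**Proposition 3.3** [15, Chaps. 2, 5], [16, Chap. 5]

*(i) A set defined by a fixed first-order formula from semialgebraic sets of bounded complexity is semialgebraic of bounded complexity.*

*(ii) A semialgebraic function on a cube is $C^1$ in a neighbourhood of almost every point.*

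*(iii) Cut $[0,1]^k$ into $L^k$ equal closed subcubes. The boundary of a semialgebraic set meets $\mathcal O(L^{k-1})$ of them, where the constant depends only on the complexity of the set.*

## 4 A Strongly Polynomial Method with Few Roundings

Throughout this section the input has Property OneFP.

### 4.1 Solving IMLOP when the Pairs are Known

**Theorem 4.1** *If the pairs are given, then IMLOP can be solved with at most $n$ roundings and $\mathcal O(mn+n^3)$ additions, subtractions and comparisons.*

*Proof* If some row is not proper, the problem is infeasible. Otherwise take the digraph of the constraints (3.1) without $\iota$, keeping the shortest of any parallel arcs. A feasible maximization problem is unbounded exactly when some node cannot be reached from $0$. A feasible minimization problem is unbounded exactly when no other node has a path to $0$.

Let $\omega$ be one more than the largest absolute value of an arc length or a component of $f$, and put $\Gamma=(2n+3)\omega$. The constraints $|x_j|\le\Gamma$ change neither feasibility nor a finite optimal value. To see this, suppose the problem is feasible, and let $\rho$ denote distances after rounding all lengths down. Finite values of $\rho$ have absolute value at most $n\omega$. The vector
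$$x_j=\max\Big(-\rho(j,0),\ \max_{k\ge1}\big(-\lfloor\Gamma\rfloor-\rho(j,k)\big)\Big)$$
is feasible and satisfies the new constraints. It attains the minimum if this is finite, because the second term contributes at most $-(n+2)\omega$ to the objective. A finite maximum is attained at $\rho(0,\cdot)$. We therefore add arcs $0\to j$ and $j\to0$ of length $\Gamma$ for all $j\geq1$.

If the real lengths give a negative cycle, the problem is infeasible. Otherwise let $p=\operatorname{dist}(0,\cdot)$ for maximization and $p=-\operatorname{dist}(\cdot,0)$ for minimization. Compute $q=\lfloor p\rfloor$. As $p_0=0$, this takes $n$ roundings.

Substitute $x=q+z$. An arc $u\to v$ of length $w$ now has length $w'=w+q_u-q_v>-1$, and for integer $z$ we may use the length $\lfloor w'\rfloor\ge-1$. It remains to test these lengths for a negative cycle, and to find the distances from $0$ (for maximization) or to $0$ (for minimization). By the choice of $p$, the required distances are at most $0$.

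Replace $\lfloor w'\rfloor$ by $\min(\lfloor w'\rfloor,n+1)$, which is found by $\mathcal O(n)$ comparisons. An elementary path or cycle containing an altered arc has positive length both before and after this change. Hence neither the test nor the required distances are affected. They yield the greatest or the least feasible vector within the added bounds, which is optimal because the objective is isotone. □

### 4.2 Locating the Pairs

Call a set $I$ of rows *consistent* if its rows are proper and their constraints (3.1) have a common solution over $\mathbb R\times\mathbb Z$. Here $x_0$ is not fixed. If the IMLOP is feasible, then every set of rows is consistent.

Row $i$ contributes the arcs $r\to j$ for $j\ne r$ and, if $t\neq r$, the arc $t\to r$. Arcs of different rows are regarded as distinct. For consistent $I$, let $\operatorname{dist}_I$ be the distance defined by the arcs of its rows, and put
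$$x^I=\min_u\operatorname{dist}_I(u,\cdot).$$
The *classes* of $I$ are the components of the graph on $V$ whose edges are the pairs of the rows in $I$.

**Definition 4.1** Column $j$ is a *candidate* for a row $i\notin I$ if
$$\operatorname{dist}_I(u,j)\ge h_{iu}-h_{ij}\quad\text{for all }u\in V.$$
Its *level* is $h_{ij}+x^I_j$.

**Proposition 4.1** *Let $I$ be consistent and $i\notin I$.*

*(i) If $I\cup\{i\}$ is consistent, then both columns of the pair of row $i$ are candidates.*

*(ii) If candidates $u$ and $v$ lie in one class, then $h_{iu}-h_{iv}\in\mathbb Z$.*

*Proof* (i) Let $x$ solve the constraints of $I\cup\{i\}$, and let $j$ be a column of the pair. Then $\operatorname{dist}_I(u,j)\ge x_j-x_u\ge h_{iu}-h_{ij}$.

(ii) The equations in (3.1) have integer right-hand sides. Hence $\operatorname{dist}_I(u,v)=-\operatorname{dist}_I(v,u)$ is an integer. Since both columns are candidates, this integer equals $h_{iu}-h_{iv}$. □

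**Algorithm 4.1** Start with $I=\emptyset$ and take the rows $i$ in uniformly random order.

1. Find the candidates for row $i$ and their levels.
2. If a left candidate $r$ and a right candidate $t$ lie in one class, possibly with $r=t$, then $(r,t)$ is the pair. Go to Step 4.
3. List the candidates $j_1,j_2,\dots$ by non-increasing level. For $k=2,3,\dots$ compute $fr(h_{ij_k}-h_{ij_1})$. Stop as soon as $j_1,\dots,j_k$ include a left column $r$ and a right column $t$ with $h_{ir}-h_{it}\in\mathbb Z$. Then $(r,t)$ is the pair. If this never happens, report infeasibility.
4. Add $i$ to $I$. If $I$ is no longer consistent, report infeasibility.

When all rows have been added, apply Theorem 4.1.

We now count the columns examined unnecessarily in Step 3. Let $J$ be consistent, and let $i\in J$ have pair $(r,t)$. Say that a column $j\ne r,t$ *distracts* $i$ if, with respect to $I=J\setminus\{i\}$, it is a candidate whose level is at least the smaller of the levels of $r$ and $t$.

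**Lemma 4.1** *For a consistent set $J$, there are at most $n$ choices of $(i,j)$ such that $j$ distracts $i$.*

*Proof* Put $y=x^J$. Call an arc $u\to v$ of length $w$ *tight* if $y_v=y_u+w$. A walk ending at $j$ has length $y_j$ exactly when it starts at a node with $y_u=0$ and all its arcs are tight. Call such walks *optimal*.

Suppose $j$ distracts $i$. Put $I=J\setminus\{i\}$ and $\theta=h_{ir}+y_r=h_{it}+y_t$. Since $y\le x^I$, the levels of $r$, $t$ and $j$ are all at least $\theta$. Therefore
$$y_j\le\theta-h_{ij}-\iota<x^I_j.\tag{4.1}$$
So every optimal walk to $j$ uses an arc of row $i$. Let $u$ be the head of the last such arc on one of these walks. This arc is tight, so $y_u\ge\theta-h_{iu}-\iota$. As $j$ is a candidate,
$$y_j\ge y_u+\operatorname{dist}_I(u,j)\ge\theta-h_{ij}-\iota .$$
Thus the arc $r\to j$ of row $i$ is tight.

Suppose $j$ distracts two rows $i$ and $i'$. Follow an optimal walk to $j$ up to the tail of its first arc from either row, say from row $i$. This tail is $r$ or $t$. From there we can reach $j$ by tight arcs of row $i$. This gives an optimal walk avoiding row $i'$, a contradiction.

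Hence each column distracts at most one row. At least one of the $n+1$ columns has $y_j=0$, and by (4.1) it distracts no row. □

**Theorem 4.2** *Algorithm 4.1 solves every IMLOP with Property OneFP. It uses $\mathcal O(mn^2+n^3)$ additions, subtractions and comparisons in the worst case, and at most $n(\ln m+3)$ roundings in expectation.*

*Proof* Correctness follows from Propositions 3.2 and 4.1. The arcs of a new row leave at most two nodes, so the distance matrix can be updated, and consistency tested, in $\mathcal O(n^2)$ operations. The other steps also take $\mathcal O(n^2)$ operations per row.

Condition on the set $J$ of the first $s$ rows, and suppose it is consistent. If the $s$th row enters Step 3, then its pair joins two different classes. The number of roundings is then at most one plus the number of columns distracting this row. The row is uniformly distributed in $J$, so by Lemma 4.1 the expected number of distracting columns is at most $n/s$.

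Classes are joined at most $n$ times. The run ends either with a row that destroys consistency or with Theorem 4.1, and each costs at most $n$ roundings. The expected total is at most $\sum_{s=1}^m n/s+2n\le n(\ln m+3)$. □

### 4.3 An Example

For the problem in [1, Sect. 4.5], with columns $0,\dots,4$, we have
$$(h_{ij})=\begin{pmatrix}-0.2&3&1.1&1&-1.3\\-1&0.8&1&-1.3&-2.2\end{pmatrix}.$$
The only left columns are column $1$ in the first row and column $0$ in the second.

In the first row we examine columns $1,2,3$ and find the pair $(1,3)$ with two roundings. Then $x^I=(0,-2,-0.1-\iota,0,0)^T$. The candidates for the second row, in order, are $2,0,1,4$, and one rounding finds the pair $(0,2)$.

For maximization, four further roundings turn $p=(0,-1.8,-2,0.2,1.2)^T$ into $(0,-2,-2,0,1)^T$, which is the greatest feasible vector.

## 5 Lower Bounds on the Number of Roundings

### 5.1 What a Single Rounding Can Reveal

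One cannot assume that a rounding gives information about only one entry. The next result shows this, and explains why our lower bounds need data of unbounded precision. It uses modulus amplification, as in [17].

**Proposition 5.1** *Let $q$ be a positive integer. The fractional parts of $k$ numbers from $\frac1q\mathbb Z$ can be found with one rounding and a number of other operations polynomial in $k$ and $q$.*

*Proof* We need the residues of $k$ integers $z$ modulo each maximal prime power $P=p^e$ dividing $q$. For $0\le a<P$, the integer $\binom{z-a-1}{P-1}$ is congruent modulo $p$ to $1$ if $z\equiv a\pmod P$, and to $0$ otherwise. The map $y\mapsto3y^2-2y^3$ preserves congruence to $0$ or $1$ while squaring the modulus.

With $K=kq$, we can therefore compute at most $K$ integers $y_0,y_1,\dots$ that are congruent to these indicators modulo $p^K$. Put $Y_p=\sum_l p^ly_l$, and round $\sum_pY_p/p^K$. The fractional part has denominator dividing $q^K$, so its numerator can be read in binary by $\mathcal O(K\log q)$ comparisons. The Chinese remainder theorem gives each $Y_p$ modulo $p^K$, and its base $p$ digits are the indicators. □

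### 5.2 Replacing Roundings by Questions about Single Entries

Let $\varphi$ be a function and $0<\eta<1$. Call a cube *regular* if the following hold on its closure:

- $\varphi$ is $C^1$;
- $\varphi$ and each of its partial derivatives have constant sign, which may be zero;
- each non-zero partial derivative varies by a factor of at most $1+\eta$.

**Lemma 5.1** *For all $C$ and $\eta$, the following holds for all sufficiently large $L$. If $\varphi$ is a semialgebraic function of complexity at most $C$ on a cube in $\mathbb R^k$, and the cube is cut into $L^k$ equal subcubes, then at most $\eta L^k$ of them are not regular.*

*Proof* We may rescale to the unit cube. Let $\psi$ be a partial derivative of $\varphi$, defined to be zero where $\varphi$ is not locally $C^1$. Its graph has bounded complexity and empty interior. So the graph lies in the zero set of a non-zero polynomial $\sum_l P_l(u)y^l$ of degree at most $\Delta=\Delta(C)$.

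Let $\|\cdot\|$ be the supremum norm on the cube. The polynomials of norm one and degree at most $\Delta$ form a compact set, and each vanishes only on a null set. Hence there is $\kappa\in(0,1)$, depending only on $C$ and $\eta$, such that
$$\operatorname{vol}\{u:|P(u)|<\kappa\|P\|\}\le\frac{\eta}{2k(\Delta+1)}$$
for every polynomial $P$ of degree at most $\Delta$. Let $Z$ be the union of these sets over all $P_l$ and all $\psi$, together with the points where $\varphi$ is not locally $C^1$. Then $\operatorname{vol}Z\le\eta/2$.

Let $u\notin Z$ and $\psi(u)\ne0$. The terms $P_l(u)\psi(u)^l$ are not all zero and have sum zero. So the two largest in absolute value differ by a factor of at most $\Delta$. It follows that $\ln|\psi(u)|$ is within $\ln(\Delta/\kappa)$ of one of the numbers
$$\frac{\ln\|P_l\|-\ln\|P_{l'}\|}{l'-l},\qquad l\ne l',\quad P_l,P_{l'}\ne0 .$$
These values are therefore covered by a bounded number of intervals of length $\ln(1+\eta)$.

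Partition the complement of $Z$ according to the signs of $\varphi$ and its partial derivatives, and according to these intervals. Together with $Z$, this gives a bounded number of sets of bounded complexity. By Proposition 3.3, for large $L$ at most $\eta L^k/2$ closed subcubes meet their boundaries. Every other subcube is regular or lies in $Z$. □

An *integer cube* in $\mathbb R^E$ is a product $Q=\prod_{e\in E}[z_e,z_e+W)$ with integers $z_e$ and $W\ge1$. For a set $H$, let $\mu_H(Q)$ be the following distribution on $Q$. The coordinates are independent. Coordinate $e$ is a uniform integer from its interval if $e\in H$, and a uniform real number from it otherwise.

**Lemma 5.2** *Let $\mathcal T$ be a tree with inputs indexed by $E$, and let $0<\delta<1$. There is an integer $W_0$, depending only on $|E|$, $\delta$ and the depth of $\mathcal T$, with the following property.*

*For every integer cube $Q$ whose side is a multiple of $W_0$, there is a randomized procedure that learns about a set $H\subseteq E$ only by asking questions "is $e\in H$?". It either fails or returns*

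- *a leaf of $\mathcal T$,*
- *an integer cube $Q'\subseteq\mathbb R^F$, where $F$ is the set of indices not asked about, and*
- *a map $g:Q'\to Q$ that preserves the coordinates in $F$.*

*For every $H$:*

*(i) all inputs in $g(Q')$ reach the returned leaf;*

*(ii) the number of negative answers is at most the number of roundings on the path to this leaf;*

*(iii) if $u$ is drawn from $\mu_H(Q')$, then the overall distribution of $g(u)$, with failure as a separate outcome, is within total variation distance $\delta$ of $\mu_H(Q)$.*

*Proof* Let $s$ be the sum of $|E|$ and the depth of $\mathcal T$, and put $\eta=\delta/(3s)$. A large integer $L\ge4|E|/\eta$ will be fixed below.

The procedure maintains a node, a set $F$, a cube $Q'$ and a map $g$. It starts at the root with $F=E$, $Q'=Q$ and the identity map. At all times, every input in $g(Q')$ reaches the current node, and each earlier rounding has a constant result on $g(Q')$.

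Arithmetic nodes are simply passed. At a test or rounding node, the value tested or rounded is a semialgebraic function $\varphi$ of $u\in Q'$. If $F=\emptyset$, it is constant and we move on. Otherwise cut $Q'$ into $L^{|F|}$ equal subcubes and choose one, $R$, uniformly. Fail if $R$ is not regular.

At a test node, or if $\varphi$ is constant on $R$, put $Q'=R$ and move to the appropriate child.

In the remaining case we are at a rounding node. Choose $e\in F$ maximizing $v=\inf_R|\partial_e\varphi|$. Then $v>0$, and every partial derivative has absolute value at most $(1+\eta)v$ on $R$. Write $R=I\times R'$, where $I$ is the interval for coordinate $e$, and let $w$ be its length. Ask whether $e\in H$, and remove $e$ from $F$.

*Case 1: $e\in H$.* Fix $u_e$ to be a uniform integer in $I$, substitute it into $g$, and put $Q'=R'$. Stay at the same node.

*Case 2: $e\notin H$.* Cut $R'$ into subcubes of side $w/L$ and choose one, $R''$, uniformly. For $u'\in R''$, the function $\varphi(\cdot,u')$ maps the interior of $I$ bijectively onto an interval of length at least $vw$. As $u'$ varies in $R''$, each endpoint of this interval moves by at most
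$$2v|E|w/L\le\eta vw/2 .$$
So all these intervals contain a common open interval $J$ of length $(1-\eta)vw$. Choose $\gamma\in J$ uniformly, and define $u_e\in I$ as a function of $u'$ by
$$\varphi(u_e,u')=\gamma .$$
Substitute this function into $g$ and put $Q'=R''$. The rounding now has the constant result $\lfloor\gamma\rfloor$, and we move to the child.

Each of these steps advances in the tree or reduces $F$, so there are at most $s$ steps. By Proposition 3.3(i), the complexities of all maps $g$ and $\varphi$ are bounded in terms of $s$. This bound does not depend on $L$, because the constants of the tree, the corners of the cubes and the chosen numbers enter only as coefficients. Fix $L$ so that Lemma 5.1 applies to this bound, and put $W_0=L^{2s}$. Then all cubes that occur are integer cubes.

Statement (i) is part of the invariant. Statement (ii) holds because each negative answer takes us past a rounding node.

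For (iii), consider how one step changes the distribution of $g(u)$. Choosing a uniform subcube does not change it, and neither does Case 1. Failure has probability at most $\eta$. In Case 2 the distribution of $u'$ is unchanged. Given $u'$, the density of $u_e$ is at most
$$\frac{(1+\eta)v}{(1-\eta)vw}=\frac{1+\eta}{1-\eta}\cdot\frac1w ,$$
so $u_e$ is within distance $2\eta$ of the uniform distribution on $I$. One step therefore contributes at most $3\eta$, and the total is at most $3s\eta=\delta$. □

### 5.3 A Search Problem

Let $D\ge10$. Let $U$ be a set of $N$ columns, divided into $2D$ non-empty groups of equal size. For a set $S$ of $D$ groups, let $U_S$ be their union, so that $|U_S|=N/2$.

Draw $j_1,j_2,\dots$ independently and uniformly from $U$. Call $S$ *deep* if $U_S$ contains none of $j_1,\dots,j_D$. These terms meet at most $D$ groups, so a deep set always exists. Define two functions, almost surely, as follows.

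- $r^+(S)$ is the first term of the sequence that lies in $U_S$.
- If $S$ is not deep, then $r^-(S)=r^+(S)$. If $S$ is deep, then $r^-(S)$ is the first term after $j_D$ that lies outside $U_S$.

**Lemma 5.3** *Let $r$ be $r^+$ or $r^-$, and put $T=\lfloor ND/128\rfloor-1$. Consider a strategy that adaptively asks questions "is $r(S)=j$?". The probability that it receives a positive answer for a deep set, after at most $T$ negative answers, is less than $1/20$.*

*Proof* We may assume that the strategy is deterministic. We follow it until its first positive answer for a deep set, and maintain an *exposed* prefix $j_1,\dots,j_t$, initially with $t=0$.

Call a question about $S$ *new* if $U_S$ contains no exposed term. The answers to all other questions are determined by the exposed prefix. A *hit* is a new question with a positive answer. After a hit on a set $S$ that is not deep, expose the sequence up to its first term in $U_S$. After a hit on a deep set, put $t=D+1$ and stop. Questions about deep sets are always new.

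Describe a successful run by the following data:

- the number $k$ of hits;
- the values $0=t_0<t_1<\dots<t_k=D+1$ taken by $t$;
- for each hit, the number of new questions answered negatively since the previous hit, or since the start.

For given $k$ there are at most $\binom D{k-1}\binom{T+k}k$ descriptions.

Fix a description. The question that must be the $l$th hit is then a function of $j_1,\dots,j_{t_{l-1}}$, since these terms and the description determine all earlier answers. Let this question be $(S,j)$. For it to be a hit leading to $t_l$, the next $t_l-t_{l-1}-1$ terms must avoid $U_S$. If $l<k$, we also need $j_{t_l}=j$. If $l=k$, we need $r(S)=j$, where $r(S)$ is now uniform on a set of size $N/2$. In both cases the probability, given $j_1,\dots,j_{t_{l-1}}$, is at most $(4/N)2^{-(t_l-t_{l-1})}$.

Each description therefore has probability at most $(4/N)^k2^{-(D+1)}$. Put $\xi=8/N\le1/2$. We have
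$$\binom{T+k}k\xi^k\le(1-\xi)^{-(T+1)}\le e^{2\xi(T+1)}\le e^{D/8}.$$
Hence the total probability is at most
$$2^{-(D+1)}e^{D/8}\sum_{k\ge1}\binom D{k-1}2^{-k}=\frac14\Big(\frac{3e^{1/8}}4\Big)^D<\frac{0.85^{10}}4<\frac1{20}.\qquad\square$$

### 5.4 The Lower Bound for IMLOP

**Theorem 5.1** *Let $m,n\ge2^{21}$. Suppose a method decides feasibility of IMLOP with error probability at most $1/3$ on every normalized rational input with Property OneFP. Then its expected number of roundings on some feasible input of this kind is at least*
$$\frac{n\log_2\min(m,n)}{16000}.$$

*Proof* Put
$$D=\lfloor\log_4\min(m,n/2)\rfloor,\qquad N=2D\lfloor n/(4D)\rfloor .$$
Then $D\ge10$, $D\ge\frac13\log_2\min(m,n)$ and $n/4\le N\le n/2$.

*The inputs.* We use one row for each set $S$ of Subsect. 5.3 and one further row, denoted by $*$. This makes at most $4^D\le\min(m,n/2)$ rows. Among the columns $1,\dots,n$, choose the set $U$ and, outside it, distinct columns $t(i)$, one for each of these rows. Any remaining rows are copies of row $*$, and $f=0$.

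Let $E$ index all entries $a_{ij}$ and $b_{ij}$, $j\in V$, of the rows $S$ and $*$. Put $\delta=1/100$. Let $W$ be a common multiple of the numbers $W_0$ of Lemma 5.2 for the trees of the method, and let $\Lambda=(2N+3)W$. Let $Q$ be the integer cube of side $W$ whose lower corner has the entries
$$\bar a_{i0}=0,\qquad\bar b_{i,t(i)}=0,\qquad\bar a_{Sj}=0\ \ (j\in U_S),\qquad\bar a_{*j}=-\Lambda\ \ (j\in U),$$
all other entries being $-2\Lambda$.

For $r=r^+$ or $r=r^-$, put $r(*)=0$, and let $H$ consist of the positions of the entries $a_{i,r(i)}$ and $b_{i,t(i)}$. Almost surely, an input drawn from $\mu_H(Q)$ is normalized and has Property OneFP, with pairs $(r(i),t(i))$.

*For $r^+$ the input is feasible.* Order $U$ by first appearance in the sequence, and give its unknowns the values $2NW,2(N-1)W,\dots,2W$ in this order. Put
$$x_{t(i)}=a_{i,r(i)}+x_{r(i)}-b_{i,t(i)},$$
and set all other unknowns to zero. All unknowns are integers smaller than $(2N+1)W$. So entries with corner value at most $-\Lambda$ give negative terms in (2.1). Among the other terms on the left of row $i$, the one in column $r(i)$ is largest, and it is non-negative. It equals the term in column $t(i)$ on the right.

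*For $r^-$ the input is infeasible.* At an integer solution, the pair of each row attains the maximum in that row. Row $*$ therefore gives $x_j<\Lambda+W$ for all $j\in U$. Let $S$ be deep and $j=r^-(S)\in U\setminus U_S$. Then
$$a_{Sj}+x_j<(-2\Lambda+W)+(\Lambda+W)<0\le a_{S0},$$
a contradiction.

*Passing from rational to real inputs.* Let $\tau$ be the largest expected number of roundings on a feasible, normalized rational input with Property OneFP. Fix $H$ and the integer entries. A path in a tree, together with the results of its roundings, determines finitely many rational functions of the other entries. In total there are countably many such functions. At almost every input, none of the non-constant ones has a pole or an integer value.

Near such an input, all trees follow constant paths, and Property OneFP and the correct answer are unchanged. Every neighbourhood contains rational inputs. Hence the error bound holds almost surely for our random inputs, and so does the bound $\tau$ in the feasible case.

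*The estimate.* Choose a tree at random according to the method, and run the procedure of Lemma 5.2. Let $p^\pm$ be the probability that it returns an accepting leaf when $r=r^\pm$. By Lemma 5.2,
$$p^+-p^-\ge\tfrac13-2\delta .$$

Run the procedure for $r^+$ and $r^-$ with the same sequence and the same random choices. Each question either has an answer known in advance or has the form "is $r(S)=j$?". The first answer on which the runs differ concerns a deep set, and is positive in one of them. By Lemma 5.3, the probability that this happens after at most $T$ negative answers is less than $1/10$.

By Markov's inequality and Lemma 5.2, the run for $r^+$ returns a leaf with more than $T$ roundings with probability at most $\tau/(T+1)+\delta$. If it returns any other leaf, it has received at most $T$ negative answers. Consequently
$$\frac13-2\delta\le\frac1{10}+\frac\tau{T+1}+\delta .$$
This gives $\tau\ge(T+1)/5\ge ND/1280\ge nD/5120$, and the result follows. □

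Theorems 4.2 and 5.1 together give the following.

**Corollary 5.1** *Fix $k\ge1$, and let $m,n\ge2^{21}$ with $m\le n^k$. Among methods that solve IMLOP under Property OneFP, the least possible worst-case expected number of roundings is $\Theta(n\log m)$, with constants depending only on $k$. This holds both without errors and with error probability at most $1/3$.*

### 5.5 Known Pairs and Recognition of Property OneFP

We first show that the number of roundings in Theorem 4.1 cannot be reduced.

**Theorem 5.2** *Let $m>n$. There are positions for the pairs with the following property. Any tree that decides feasibility for all normalized real inputs with Property OneFP and these pairs performs at least $n$ roundings on one of them.*

*Proof* Let $\alpha$ be uniform in $Q=[0,W)^n$. In row $j\le n$ put $a_{jj}=b_{jj}=0$ and $a_{j0}=\alpha_j$. In each further row $i$ put $a_{i0}=b_{i0}=0$ and $a_{ij}=-\alpha_j-\frac12$ for $j\ge1$. Let all other entries be $-2W-\frac13$ on the left and $-2W-\frac23$ on the right.

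Almost surely this input is normalized and has Property OneFP, with fixed pairs. Its solutions are the integer vectors with $\alpha_j\le x_j\le\alpha_j+\frac12$. So it is feasible with probability $2^{-n}$.

Suppose a correct tree always uses fewer than $n$ roundings, and regard it as a tree with input $\alpha$. Its depth does not depend on $W$. We can therefore choose $W$ so that Lemma 5.2 applies with $H=\emptyset$ and $\delta=2^{-n-2}$.

With probability at least $2^{-n}-\delta$, the procedure returns an accepting leaf with fewer than $n$ roundings. Then some $j$ has not been asked about, and $0<fr(\alpha_j)<\frac12$ holds for $\alpha=g(u)$ with conditional probability $\frac12$. Hence $g(u)$ is accepted and infeasible with probability at least $(2^{-n}-\delta)/2>\delta$. This contradicts Lemma 5.2(iii). □

**Theorem 5.3** *Let $n\ge10$. A method that decides whether a real input has Property OneFP, with error probability at most $1/3$, performs at least $m\lfloor n/10\rfloor/100$ roundings in expectation on some input.*

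*Proof* Let $H^+$ contain the position of every $b_{i0}$ and, independently for each row, the position of one uniformly chosen entry among $a_{i1},\dots,a_{in}$. Obtain $H^-$ by deleting the latter position in one uniformly chosen row $i_0$. Almost surely, inputs drawn from $\mu_{H^+}(Q)$ have Property OneFP, and inputs drawn from $\mu_{H^-}(Q)$ do not.

Apply Lemma 5.2 with $\delta=1/100$, and couple the two runs as before. They differ only if the run for $H^+$ finds the chosen position in row $i_0$. This run is independent of $i_0$.

Put $k=\lfloor n/10\rfloor$. The chosen position in a given row is found after fewer than $k$ negative answers in that row with probability at most $k/n\le1/10$. A run with fewer than $mk/10$ negative answers finds fewer than $m/10$ chosen positions later than this. If $\tau$ bounds the expected number of roundings, we obtain
$$\frac13-2\delta\le\frac1{10}+\frac1{10}+\frac{10\tau}{mk}+\delta .$$
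Hence $\tau\ge mk/100$. □

## 6 Conclusions

Under Property OneFP, the $\mathcal O(mn)$ roundings of [1] can be reduced to $\mathcal O(n\log m)$ in expectation, without exceeding the cubic running time. When $m$ is polynomially bounded in $n$, no method in the sense of Definition 2.2 improves this order. The logarithmic factor comes from locating the pairs, since $n$ roundings suffice once they are known.

Three questions remain open. First, with a fixed order of the rows, Algorithm 4.1 uses at most $n(n+1)$ roundings, and we do not know whether a deterministic algorithm can achieve $\mathcal O(n\log m)$. Second, our bounds do not match when $m$ is superpolynomial in $n$. Third, the lower bound applies also to methods for general inputs, but we do not know whether a nearly linear number of roundings suffices without Property OneFP.
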